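# Closed-Loop Gains Guaranteed by Generalized Differential LQG Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, the largest LQG characteristic value $\pi_1$ determines the best closed-loop $L_2$-gain from actuator and sensor disturbances to the plant input and output, namely $\sqrt{1+\pi_1^2}$. We ask what replaces this formula for nonlinear systems with constant input vector fields and linear outputs whose two generalized differential (GD) Riccati inequalities have constant solutions. Let $\pi_1>\dots>\pi_k$ be the distinct characteristic values, and let $\Theta=2\sum_i\operatorname{arsinh}\pi_i$. First, we show that the GD LQG controller has gain at most $\cosh\Theta$. Next, for any prescribed values, we construct a system having each with multiplicity two on which every causal controller has gain at least $\frac{3\sqrt3}{8}\cosh\Theta$. A second system, with odd drift, gives the lower bound $\frac19\sqrt{\sinh\Theta}$. Consequently, without the coupling term of GD $H_\infty$-balancing, the two Riccati inequalities and the spectral radius condition guarantee no order-independent gain. Finally, for odd drifts and a positive decay rate, we give a condition under which a reduced-order GD LQG controller stabilizes the full-order system.

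## I. Introduction

A balancing method is useful for control when its invariants describe what feedback can achieve. For linear systems, the invariants of LQG balancing [2] do so exactly: by the Glover–McFarlane formula [3], the best closed-loop gain is $\sqrt{1+\pi_1^2}$, whatever the order and the other characteristic values are. Likewise, two uncoupled Riccati inequalities and a spectral radius condition solve the linear $H_\infty$ problem [4], also when the system depends on measured time-varying parameters [5]. Nonlinear extensions of LQG balancing, $H_\infty$-balancing and $H_\infty$ control [6]–[8] rely on Hamilton–Jacobi equations or inequalities.

Kawano [1] replaced these by matrix inequalities imposed at every Jacobian of the drift. The resulting generalized differential (GD) LQG balancing has constant characteristic values and yields an exponentially stabilizing observer-based controller. Other separation principles in the contraction framework are given in [9], [10], and finite-gain results based on contraction rates and Lipschitz constants in [11]. To reach a *prescribed* gain, [1] couples the two inequalities by inserting the residual of one into the other, similarly to [8]. To our knowledge, it has not been asked what gain the characteristic values alone guarantee, or whether a better controller could dispense with the coupling.

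Our first objective is an upper bound. We prove that the controller of [1] has gain at most $\cosh(2\sum_i\operatorname{arsinh}\pi_i)$, where the sum is over distinct values. The bound involves no Lipschitz constant, decay rate or symmetry of the drift.

Our second and main objective is to show that this exponential growth is unavoidable. For every prescribed set of values, we construct a system, with each value repeated twice, on which no causal controller improves the bound by a factor of more than $1.54$. The growth persists for odd drifts, for which we prove it with half the exponent.

Our last objective is to apply these bounds to the balancing methods of [1]. The lower bound shows that the coupling term cannot be deleted, whichever controller is used. The upper bound gives, for odd drifts, a stability test for the reduced-order GD LQG controller, whose stabilizing property is left open in [1, Section III-D].

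Sections II and III present the upper and lower bounds, and Section IV their consequences. Section V gives examples, and Section VI concludes. The proofs are collected in the Appendices.

*Notation:* We write $|x|_P^2=x^\top Px$, $(a,b)$ for a stacked vector, and $\partial f$ for the Jacobian of $f$. Signals are locally square integrable on $[0,\infty)$, with $\|u\|_T^2=\int_0^T|u|^2dt$. The subscript is omitted for $T=\infty$. GES means globally exponentially stable.

## II. Generalized Differential LQG Control

### A. Characteristic Values

Consider the disturbed system

$$
\dot x=f(x)+Bu_p,\qquad y_p=Cx,\qquad u_p=u+w_u,\qquad y=y_p+w_y, \tag{1}
$$

where $f$ is of class $C^1$ and $f(0)=0$. The controller measures $y$ and produces $u$. Put $w=(w_u,w_y)$ and $z=(u_p,y_p)$.

For $\varepsilon\ge0$, the GD control and filter Riccati inequalities [1] for constant $P,Q\succ0$ are

$$
P\,\partial f(x)+\partial^\top\! f(x)P-PBB^\top P+C^\top C+\varepsilon P\preceq0,\quad\forall x, \tag{2}
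$$

$$
\partial f(x)Q+Q\,\partial^\top\! f(x)-QC^\top CQ+BB^\top+\varepsilon Q\preceq0,\quad\forall x. \tag{3}
$$

Both are affine in $\partial f(x)$, so they also hold for averages of Jacobians. Writing $f(x)=\int_0^1\partial f(sx)ds\,x$, we get $\frac d{dt}|x|^2_{Q^{-1}}\le|u_p|^2+|Cx|^2$ from (3). Thus solutions of (1) exist for all time.

The *characteristic values* are the square roots of the eigenvalues of $PQ$. We denote the **distinct** ones by $\pi_1>\dots>\pi_k$ and set

$$
\Theta:=2\sum_{i=1}^k\operatorname{arsinh}\pi_i . \tag{4}
$$

In *balanced coordinates*, $P=Q=\Pi$ is diagonal with nonincreasing entries.

### B. Closed-Loop Gains

**Definition II.1.** A *controller* is any causal map $K$ from signals $y$ to signals $u$. It *attains* $\gamma\ge1$ if every trajectory of (1) with $x(0)=0$ and $u=K(y)$ satisfies

$$
\|z\|_T\le\gamma\|w\|_T,\quad\forall T\ge0. \tag{5}
$$

The infimum of the values attained by controllers is denoted by $\gamma^*$. ◁

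Controllers may thus be nonlinear, time-varying, discontinuous or infinite-dimensional, and may depend on $f$. For a well-posed loop, (5) is the usual $L_2$-gain bound, and $1/\gamma$ is a robustness margin in the gap metric [12].

If $f$ is linear and $\varepsilon>0$, then $P$ and $Q$ dominate the stabilizing solutions of the Riccati equations, so $\gamma^*\le\sqrt{1+\pi_1^2}$ by [3]. This suggests the following problem.

**Problem II.2.** Estimate the supremum $\Gamma(\pi_1,\dots,\pi_k)$ of $\gamma^*$ over all systems (1), of any dimensions, for which (2) and (3) have solutions with distinct characteristic values $\pi_1,\dots,\pi_k$. ◁

### C. An Upper Bound

The GD LQG controller of [1] is

$$
\dot x_c=f(x_c)+Bu-QC^\top(Cx_c-y),\qquad u=-B^\top Px_c . \tag{6}
$$

For $\varepsilon>0$ and $w=0$, the closed loop is GES [1, Theorem III.6]. Our first result bounds its gain.

**Theorem II.3.** Suppose that (2) and (3) hold for some $\varepsilon\ge0$. Let $v:=u_p+B^\top Px$. Then the closed loop (1), (6) with $x(0)=x_c(0)=0$ satisfies

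$$
\|z\|_T\le\|v\|_T\le\cosh\Theta\,\|w\|_T,\quad\forall T\ge0. \tag{7}
$$

In particular, $\gamma^*\le\cosh\Theta$. ◁

The main step concerns the estimation error, which obeys a linear time-varying equation.

**Lemma II.4.** Let $A(t)$ be continuous and satisfy (2) and (3) in place of $\partial f(x)$. Then

$$
\dot e=A(t)e+Bw_u-QC^\top\nu,\qquad \nu=Ce+w_y,\qquad v=w_u+B^\top Pe \tag{8}
$$

with $e(0)=0$ satisfies $\|v\|_T\le\cosh\Theta\,\|w\|_T$. ◁

**Remark II.5.** The proof uses the sum-and-difference storage functions known from balanced truncation [13], [14], [1]. The product $e^\Theta=\prod_i(\pi_i+\sqrt{1+\pi_i^2})^2$ is familiar from relative error bounds for time-invariant systems [15]. To obtain $\cosh\Theta$, we compare (8) with a truncation that has the same $\nu$ and a rescaled $v$. ◁

## III. Limits of Output Feedback

### A. Lower Bounds for All Controllers

The bound (7) can be exponentially larger than the linear one. Our main result shows that this is not a defect of the controller (6).

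**Theorem III.1.** Let $\pi_1>\dots>\pi_k>0$ be arbitrary, and put $\Lambda=\operatorname{diag}\{\pi_1,\dots,\pi_k\}$. There are two single-input single-output systems (1) of order $2k$, with analytic and globally Lipschitz drifts, satisfying (2) and (3) for some $\varepsilon>0$ and $P=Q=\operatorname{diag}\{\Lambda,\Lambda\}$, such that

1) the first has $\gamma^*\ge\sqrt{1+\frac{27}{64}\sinh^2\Theta}$;

2) the second has an odd drift and $\gamma^*\ge\frac19\sqrt{\sinh\Theta}$. ◁

Together with Theorem II.3, this answers Problem II.2 up to an absolute factor.

**Corollary III.2.** For all $\pi_1>\dots>\pi_k>0$,

$$
\frac{3\sqrt3}{8}\cosh\Theta\le\Gamma(\pi_1,\dots,\pi_k)\le\cosh\Theta .
$$

Thus, in the worst case over this class, (6) is optimal among all causal controllers within the factor $8/(3\sqrt3)<1.54$. ◁

### B. Analysis for Proving Theorem III.1

Both systems consist of a linear filter, one static nonlinearity $\varphi$, and a slowed copy of the filter:

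$$
\begin{aligned}
\dot x_1&=Fx_1+bu_p,\\
\dot x_2&=\eta F^\top x_2+\sqrt\eta\,L^{-1}h\,\varphi(h^\top x_1),\qquad y_p=\sqrt\eta\,b^\top x_2 .
\end{aligned} \tag{9}
$$

Here $L>0$, $0<\eta\le1$, $F\in\mathbb R^{k\times k}$ is Hurwitz, and

$$
H(s):=h^\top(sI-F)^{-1}b=\sum_{i=1}^k\frac{r_i}{s+a_i} \tag{10}
$$

with $r_i>0$ and distinct $a_i>0$. Define $N:=H(0)^2/L$.

For small $\eta$, little sensor noise is needed to freeze the measurement over long intervals. On each interval the controller acts in open loop, so it cannot cancel a fresh actuator disturbance of unknown sign. The nonlinearity rectifies these disturbances, and the slow filter accumulates the result.

**Lemma III.3.** Consider (9) with (10).

1) If $\varphi(p)=\sqrt{1+p^2}-1$, then $\lim_{\eta\to0}\gamma^*=\sqrt{1+N^2}$. This value is attained by $K=0$.

2) If $\varphi(p)=\sin p$, then $\liminf_{\eta\to0}\gamma^*\ge\sqrt{N/51}$. ◁

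It remains to make $N$ large while prescribing the characteristic values exactly.

**Lemma III.4.** For $\Lambda$ as in Theorem III.1, there are $L,\varepsilon_0>0$ and $(F,b,h)$ satisfying (10) such that

$$
\Lambda F+F^\top\Lambda-\Lambda bb^\top\Lambda+\varepsilon_0\Lambda=-hh^\top, \tag{11}
$$

$$
F\Lambda+\Lambda F^\top+bb^\top+\varepsilon_0\Lambda=-L^{-2}\Lambda hh^\top\Lambda, \tag{12}
$$

and $N>\frac{3\sqrt3}{8}\sinh\Theta$. ◁

## IV. Consequences for Balancing Methods

### A. Generalized Differential $H_\infty$-Balancing

Let $\gamma>1$ and $\beta=\sqrt{1-\gamma^{-2}}$. GD $H_\infty$-balancing uses the following inequalities, for all $x$:

$$
P_\infty\partial f+\partial^\top\! fP_\infty-\beta^2P_\infty BB^\top P_\infty+C^\top C+\varepsilon P_\infty\preceq0, \tag{13}
$$

$$
\partial fQ_\infty+Q_\infty\partial^\top\! f-\beta^2Q_\infty C^\top CQ_\infty+BB^\top+\varepsilon Q_\infty\preceq-\gamma^{-2}Q_\infty R_\infty Q_\infty . \tag{14}
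$$

If $-R_\infty(x)$ is a lower bound on the left side of (13) and $\lambda_{\max}(P_\infty Q_\infty)<\gamma^2$, then gain $\gamma$ from $w$ to $(u,Cx)$ is achievable [1, Theorem IV.2]. For linear systems, suitable controllers exist when (14) holds merely with $R_\infty=0$ and $\varepsilon>0$ [4]. For nonlinear systems this fails by an arbitrarily large factor.

**Corollary IV.1.** Let $\gamma>1$, $\bar\pi>0$ and $\bar\gamma>0$ be arbitrary. There is a single-input single-output system (1) with odd analytic drift such that

1) inequalities (13) and (14) with $R_\infty=0$ and some $\varepsilon>0$ have solutions $P_\infty,Q_\infty\succ0$ with $\lambda_{\max}(P_\infty Q_\infty)\le\bar\pi^2$;

2) no controller ensures $\|(u,Cx)\|_T\le\bar\gamma\|w\|_T$ for all $T$ and all trajectories with $x(0)=0$. ◁

### B. Controller Reduction by GD LQG Balancing

In balanced coordinates, retain the states belonging to $\pi_1,\dots,\pi_\ell$, where $1\le\ell<k$. The truncated system $(f_1(\cdot,0),B_1,C_1)$ satisfies (2) and (3) with the leading block $\Pi_1$ of $\Pi$. Let $K_\ell$ be its controller (6). With $d_i$ the multiplicity of $\pi_i$, define

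$$
\Theta_\ell:=2\sum_{i\le\ell}\operatorname{arsinh}\pi_i,\qquad
\rho_\ell:=2\sum_{i>\ell}\frac{d_i\pi_i}{\sqrt{1+\pi_i^2}} . \tag{15}
$$

The small-gain argument used for $H_\infty$-balancing in [16], [7], [1] needs a gain bound for the reduced loop. Theorem II.3 supplies it for LQG balancing.

**Theorem IV.2.** Suppose that

I) inequalities (2) and (3) hold with $\varepsilon>0$;

II) $f$ is odd;

III) $\rho_\ell\cosh\Theta_\ell<1$.

Then, for the full-order system (1),

1) $K_\ell$ with zero initial state attains $\cosh\Theta_\ell/(1-\rho_\ell\cosh\Theta_\ell)$;

2) the closed loop with $K_\ell$ is GES at the origin when $w=0$. ◁

## V. Examples

### A. A Second-Order System

For $N>0$, consider

$$
\dot x_1=-x_1+u_p,\qquad \dot x_2=-\eta x_2+\sqrt\eta\,N\Big(\sqrt{1+x_1^2}-1\Big),\qquad y_p=\sqrt\eta\,x_2 .
$$

Take $P=\operatorname{diag}\{N,1\}$ and $Q=\operatorname{diag}\{1,N\}$. For $\varepsilon=0$, the left sides of (2) and (3) have constant negative diagonals and determinants at least $2\eta N$. Hence both inequalities hold for small $\varepsilon>0$.

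The only characteristic value is $\sqrt N$, so the linear formula would give $\sqrt{1+N}$. Lemma III.3 shows instead that $\gamma^*\to\sqrt{1+N^2}$ as $\eta\to0$. Theorem II.3 gives the upper bound $1+2N$.

### B. Small Characteristic Values

Choose twenty distinct values in $[0.4,0.5]$, so that $\Theta>15.6$. Every linear system satisfying (2) and (3) with these values and $\varepsilon>0$ has $\gamma^*<1.12$. Theorem III.1 gives a nonlinear system of order $40$ with the same values and $\gamma^*>1.9\times10^6$, and an odd one with $\gamma^*>190$.

## VI. Conclusion

We have determined, within a factor $1.54$, the worst-case optimal gain of nonlinear systems with a given set of GD LQG characteristic values. It grows exponentially in $\sum_i\operatorname{arsinh}\pi_i$, whereas the linear optimum depends on $\pi_1$ only. This explains why GD $H_\infty$-balancing needs its coupling term, and the upper bound yields a stability test for GD LQG controller reduction of odd systems. The exact constant remains open, as do the exact exponents for odd drifts and for simple characteristic values.

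## Appendix A: Proofs for the Upper Bound

### A. Proof of Lemma II.4

Let $\mathcal F(e,w)$ denote the right side of the state equation in (8), with $\nu$ substituted. It is linear in $(e,w)$. Multiplying (3) by $Q^{-1}$ on both sides gives, for all vectors $e,w$,

$$
\begin{aligned}
2e^\top Q^{-1}\mathcal F+\varepsilon|e|^2_{Q^{-1}}
&\le|Ce|^2-2(Ce)^\top\nu-|B^\top Q^{-1}e|^2+2e^\top Q^{-1}Bw_u\\
&\le|w_y|^2+|w_u|^2=|w|^2 .
\end{aligned} \tag{16}
$$

If $\nu=0$, then $w_y=-Ce$, and (2) gives

$$
2e^\top P\mathcal F\le|B^\top Pe|^2-|Ce|^2+2e^\top PBw_u=|v|^2-|w|^2 . \tag{17}
$$

We use induction on $k$. For $k=0$ there is no state and $v=w_u$.

For $k\ge1$, take balanced coordinates with $\Pi=\operatorname{diag}\{\Pi_1,\pi_kI\}$ and $e=(e_1,e_2)$. The leading blocks $(A_{11},B_1,C_1,\Pi_1)$ satisfy the hypothesis, with $\Theta$ replaced by $\Theta-\theta$, where $\theta=2\operatorname{arsinh}\pi_k$. By linearity we may assume $\|w\|_T=1$.

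Fix $\alpha>0$. Solve

$$
\dot e_1'=(A_{11}-B_1B_1^\top\Pi_1)e_1'+\alpha B_1v-\Pi_1C_1^\top\nu,\qquad e_1'(0)=0,
$$

and put $w'=(\alpha v-B_1^\top\Pi_1e_1',\ \nu-C_1e_1')$. This is a trajectory of the truncation of (8) with outputs $\alpha v$ and $\nu$. By induction, $s:=\|w'\|_T$ satisfies

$$
\alpha\|v\|_T\le s\cosh(\Theta-\theta). \tag{18}
$$

Let $e'=(e_1',0)$. Then $\dot e'=\mathcal F(e',w')-(0,d)$ for some signal $d$, and the outputs of (8) evaluated at $(e',w')$ are again $\alpha v$ and $\nu$. Hence (17) applies to $(e-e',w-w')$. Together with (16), this gives, for every $\lambda>0$,

$$
\begin{aligned}
\tfrac d{dt}|e-e'|_\Pi^2&\le(1-\alpha)^2|v|^2-|w-w'|^2+2\pi_ke_2^\top d,\\
\tfrac d{dt}|\lambda e+\lambda^{-1}e'|_{\Pi^{-1}}^2&\le|\lambda w+\lambda^{-1}w'|^2-2\pi_k^{-1}e_2^\top d .
\end{aligned}
$$

Add $\pi_k^2$ times the second line to the first, so that $d$ cancels, and integrate. The triangle inequality yields

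$$
(1-s)^2\le(1-\alpha)^2\|v\|_T^2+\pi_k^2(\lambda+s/\lambda)^2 .
$$

The infimum of $(\lambda+s/\lambda)^2$ is $4s$, and $1+2\pi_k^2=\cosh\theta$. Therefore

$$
1+s^2-2s\cosh\theta\le(1-\alpha)^2\|v\|_T^2 . \tag{19}
$$

Suppose that $\|v\|_T=\cosh\phi$ with $\phi>\Theta$. Choose $\psi$ with $\Theta-\theta<\psi<\phi-\theta$, and set

$$
s_0=\frac{\sinh\phi}{\sinh\psi},\qquad \alpha=\frac{s_0\cosh\psi}{\cosh\phi}.
$$

By (18), $s\ge s_0\ge\cosh(\phi-\psi)>\cosh\theta$. The left side of (19) increases for $s\ge\cosh\theta$, so

$$
\begin{aligned}
1+s_0^2-2s_0\cosh\theta&\le(\cosh\phi-s_0\cosh\psi)^2-(\sinh\phi-s_0\sinh\psi)^2\\
&=1+s_0^2-2s_0\cosh(\phi-\psi),
\end{aligned}
$$

where the subtracted square is zero. This contradicts $\phi-\psi>\theta$. ∎

### B. Proof of Theorem II.3

By (16) with an averaged Jacobian, (6) satisfies $\frac d{dt}|x_c|^2_{Q^{-1}}\le|B^\top Px_c|^2+|y|^2$. Its solutions are therefore global, and it defines a controller.

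Similarly, (2) gives

$$
\tfrac d{dt}|x|_P^2+\varepsilon|x|_P^2\le|B^\top Px|^2-|Cx|^2+2x^\top PBu_p=|v|^2-|z|^2 . \tag{20}
$$

Integration proves the first inequality in (7).

The error $e=x-x_c$ satisfies (8) with $A(t)=\int_0^1\partial f(x_c(t)+se(t))ds$, and $u_p+B^\top Px=w_u+B^\top Pe$. Lemma II.4 proves the second inequality. ∎

## Appendix B: Proofs for the Lower Bounds

### A. Preliminary Analysis for Proving Lemma III.3

We also write $H$ for the input-output map of (10) with zero initial state. Put $g=H(0)$ and $r=\sum_ir_i$. We show that there is a causal map $\mathcal R$ such that, for every scalar signal $a$,

$$
H\mathcal R(a)=\cos(Ha)-1,\qquad\|\mathcal R(a)\|_T\le\|a\|_T . \tag{21}
$$

The argument is the contraction property of Dirichlet forms [17].

Order the $a_i$ increasingly. Since $r_i>0$, the zeros $-\zeta_i$ of $H$ satisfy $a_1<\zeta_1<a_2<\dots<\zeta_{k-1}<a_k$. Thus $1/H$ is a first-degree polynomial plus a stable transfer function. It acts causally on functions $m$ with $m,\dot m\in L_2$ and $m(0)=0$.

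By interlacing, the function

$$
|H(\mathrm i\omega)|^{-2}=r^{-2}\,\frac{\prod_i(\omega^2+a_i^2)}{\prod_i(\omega^2+\zeta_i^2)}
$$

of the variable $\omega^2$ has negative residues. Hence, for some $c_i>0$,

$$
|H(\mathrm i\omega)|^{-2}=g^{-2}+r^{-2}\omega^2+\sum_i\frac{c_i\omega^2}{\omega^2+\zeta_i^2}.
$$

Since $\frac{\omega^2}{\omega^2+\zeta^2}=\frac\zeta2\int_0^\infty e^{-\zeta t}|1-e^{-\mathrm i\omega t}|^2dt$, Plancherel's theorem gives, with $m$ extended by zero,

$$
\|H^{-1}m\|^2=\frac{\|m\|^2}{g^2}+\frac{\|\dot m\|^2}{r^2}+\sum_i\frac{c_i\zeta_i}2\int_0^\infty e^{-\zeta_it}\|m-m(\cdot-t)\|^2dt .
$$

No term increases when $m$ is replaced by $\cos m-1$, because this function is $1$-Lipschitz and vanishes at zero. Define $\mathcal R(a)=H^{-1}(\cos(Ha)-1)$. Truncating $a$ at $T$ and using causality proves (21).

### B. Proof of Lemma III.3

Write $p=h^\top x_1=Hu_p$ and $q=\varphi(p)$, so $|q|\le|p|$. The transfer function from $q$ to $y_p$ is $H(s/\eta)/L$. On the imaginary axis, $|H(s)|\le g$ and $|sH(s)|\le r$. Therefore

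$$
\|y_p\|_T\le N\|u_p\|_T,\qquad\|\dot y_p\|_T\le\frac{\eta rg}L\|u_p\|_T .
$$

In particular, $K=0$ attains $\sqrt{1+N^2}$.

Fix $\gamma>\liminf_{\eta\to0}\gamma^*$. There are arbitrarily small $\eta$ for which some controller $K$ attains $\gamma$. Fix such a pair $(\eta,K)$. Put $\tau=\eta^{-1/2}$ and $I_j=[j\tau,(j+1)\tau)$, and let $T$ range over multiples of $\tau$.

Choose the sensor noise

$$
w_y(t)=y_p(j\tau)-y_p(t),\quad t\in I_j,
$$

so that $y=y_p(j\tau)$ on $I_j$. Let $\theta_0,\theta_1,\dots$ be independent random variables with finitely many values. Below, $w_u$ on $I_j$ is a causal function of $u$ and of $\theta_0,\dots,\theta_j$.

This defines a closed-loop trajectory recursively. The trajectory up to $j\tau$ determines $y$, and hence $u$, up to $(j+1)\tau$. Then $\theta_j$ determines $w_u$ and $x$ on $I_j$. In particular, *$u$ on $I_j$ is independent of $\theta_j$*.

Let $g\sigma(t)$ be the step response of $H$. Then $0\le\sigma\le1$, and $1-\sigma$ is integrable. Also $\|w_y\|_T\le\tau\|\dot y_p\|_T$ by the Cauchy–Schwarz inequality. So there is $\delta=c\sqrt\eta$, with $c$ depending only on $H$ and $L$, such that

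$$
\|w_y\|_T\le\delta\|z\|_T,\qquad\frac1\tau\int_0^\tau(1-\sigma)dt\le\delta . \tag{22}
$$

We take $\eta$ small enough that $2\gamma\delta<1$.

Integrating the equation for $x_2$ gives

$$
\int_0^Ty_p\,dt=\frac gL\int_0^Tq\,dt+\eta^{-1/2}b^\top F^{-\top}x_2(T).
$$

Since $F$ is Hurwitz, $|x_2(T)|$ is at most a constant times $\|q\|_T\le g\|z\|_T$. Hence, with $c_\eta$ independent of $T$,

$$
\sqrt T\,\|y_p\|_T\ge\frac gL\int_0^Tq\,dt-c_\eta\|z\|_T . \tag{23}
$$

*Proof of item 1).* Let $\theta_j$ be uniform on $\{-1,1\}$, and take $w_u=M\theta_j$ on $I_j$, where $M>0$. By (5) and (22), every realization satisfies

$$
\|z\|_T\le\frac{\gamma M\sqrt T}{1-\gamma\delta}.
$$

By independence, $\mathbb E\|u_p\|_T^2\ge M^2T$.

On $I_j$ we have $p(t)=p_j(t)+\theta_jMg\sigma(t-j\tau)$, with $p_j$ independent of $\theta_j$. Thus $\mathbb E|p(t)|\ge Mg\sigma(t-j\tau)$. Since $\varphi(p)\ge|p|-1$,

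$$
\mathbb E\int_0^Tq\,dt\ge T\big(Mg(1-\delta)-1\big).
$$

Insert this in (23), and use $\mathbb E\|z\|_T^2\ge\mathbb E\|u_p\|_T^2+(\mathbb E\|y_p\|_T)^2$. Letting $T\to\infty$ and then $M\to\infty$ gives

$$
\frac\gamma{1-\gamma\delta}\ge\sqrt{1+N^2(1-\delta)^2}.
$$

As $\eta$ can be arbitrarily small, $\gamma\ge\sqrt{1+N^2}$. ∎

*Proof of item 2).* Put $\vartheta=\arccos(-1/2)<2.1$, $M=\vartheta/g$ and $\mu=1/(3\gamma)\le1/3$. Let $\theta_j$ be uniform on $\{-1,0,1\}$. On $I_j$, define

$$
a=u+M\theta_j,\qquad w_u=M\theta_j+\mu\mathcal R(a).
$$

Then $u_p=a+\mu\mathcal R(a)$, so (21) gives $\|a\|_T\le\frac32\|z\|_T$ and $\|w_u\|_T\le M\sqrt T+\|z\|_T/(2\gamma)$. By (5) and (22),

$$
\|z\|_T\le\frac{2\gamma M\sqrt T}{1-2\gamma\delta}.
$$

With $m=Ha$, (21) gives $q=\Psi(m):=\sin(m+\mu(\cos m-1))$. By Taylor's formula,

$$
\Psi(m)\ge\sin m+\mu\cos m\,(\cos m-1)-\tfrac12\mu^2(\cos m-1)^2 .
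$$

Averaging over the three shifts $0,\pm\vartheta$ removes the first and second harmonics. The average of $\Psi$ over these shifts of any point is therefore at least $\mu/2-3\mu^2/4\ge\mu/4$.

On $I_j$ we have $m(t)=m_j(t)+\theta_j\vartheta\sigma(t-j\tau)$, with $m_j$ independent of $\theta_j$. Since $\Psi$ is $\frac43$-Lipschitz, (22) yields $\mathbb E\int_0^Tq\,dt\ge T(\mu/4-3\delta)$. Letting $T\to\infty$ in (23) gives

$$
\frac{2\gamma\vartheta}{1-2\gamma\delta}\ge N\Big(\frac1{12\gamma}-3\delta\Big).
$$

As $\eta$ can be arbitrarily small, $N\le24\vartheta\gamma^2<51\gamma^2$. ∎

### C. Proof of Lemma III.4

*Step 1: A chain of static gains.* For $0\le g'\le g\le0.9L$, define

$$
\begin{aligned}
D_1(g,g')&=\sqrt{1+g^2}\sqrt{1+g'^2}-1-gg'=\cosh(\operatorname{arsinh}g-\operatorname{arsinh}g')-1,\\
D_2(g,g')&=1+\sqrt{1-g^2/L^2}\sqrt{1-g'^2/L^2}-gg'/L^2\in[0.19,2].
\end{aligned}
$$

The ratio $D_1/D_2$ is continuous, vanishes at $g=g'$, and increases strictly with $g$. Set $g_0=0$. Let $g_i$ be the largest $g\in[g_{i-1},0.9L]$ with $D_1(g,g_{i-1})\le\pi_i^2D_2(g,g_{i-1})$. By strict monotonicity, each $g_i$ is continuous in $L$.

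For small $L$, we have $g_1=g_k=0.9L$. On the other hand, $D_2\le2$ implies $g_k\le\sinh\Theta$, so $g_k/L\to0$ as $L\to\infty$. Hence we can fix $L$ with $g_k/L=\sqrt3/2<0.9$. Then $0=g_0<g_1<\dots<g_k$ and

$$
D_1(g_i,g_{i-1})=\pi_i^2D_2(g_i,g_{i-1}),\quad i=1,\dots,k. \tag{24}
$$

*Step 2: The final gain.* Write $g_i=S_i/R_i$, where $S_i=2Lt_i$, $R_i=1+t_i^2$, and $0=t_0<\dots<t_k=1/\sqrt3$. Drop the index $i$ and denote the index $i-1$ by a prime. Direct computation gives

$$
D_2=\frac{2(1-tt')^2}{RR'},\qquad g-g'=\frac{(S-S')(1-tt')}{RR'},\qquad
D_1=\frac{(g-g')^2}{\sqrt{1+g^2}\sqrt{1+g'^2}+1+gg'} .
$$

Therefore (24) becomes

$$
2\pi_i^2=\frac{(S-S')^2}{\sqrt{R^2+S^2}\sqrt{R'^2+S'^2}+RR'+SS'} .
$$

Replacing $R>1$ and $R'\ge1$ by $1$ strictly increases the right side and turns it into $\cosh(\operatorname{arsinh}S-\operatorname{arsinh}S')-1$. Thus $\operatorname{arsinh}S_i-\operatorname{arsinh}S_{i-1}>2\operatorname{arsinh}\pi_i$, and $S_k>\sinh\Theta$. Since $g_k=\frac34S_k$,

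$$
\frac{g_k^2}L=\frac{3\sqrt3}8S_k>\frac{3\sqrt3}8\sinh\Theta . \tag{25}
$$

*Step 3: Realization.* Put $J_1=\operatorname{diag}\{-1,-1,1,0\}$, $J_2=\operatorname{diag}\{1,-L^{-2},0,-1\}$, and

$$
\xi_i=\Big(1,\ g_i,\ \sqrt{1+g_i^2},\ (-1)^i\sqrt{1-g_i^2/L^2}\Big).
$$

For $l=1,2$, we have $\xi_i^\top J_l\xi_i=0$ and $\xi_i^\top J_l\xi_{i-1}=D_l(g_i,g_{i-1})$.

For $j=k,k-1,\dots,0$, we construct a linear system $\mathcal S_j$ with scalar input $u$, scalar states $x_{j+1},\dots,x_k$, and output $Z=\xi_ju+\sum_{i>j}E_ix_i\in\mathbb R^4$ with first entry $u$. It will have the following properties.

(a) Identically in the states and the input,

$$
Z^\top J_1Z=2\sum_{i>j}\pi_ix_i\dot x_i,\qquad Z^\top J_2Z=2\sum_{i>j}\pi_i^{-1}x_i\dot x_i .
$$

(b) The state matrix is nonsingular, and the static gain is $\xi_k$.

(c) The transfer function to the second entry of $Z$ is $g_j+\sum_{i>j}r_i/(s+a_i)$, with $r_i>0$ and distinct $a_i>0$ that may depend on $j$.

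Let $\mathcal S_k$ be $Z=\xi_ku$. Suppose that $\mathcal S_j$ is given, with $j\ge1$, state equations $\dot x_i=\Phi_i$, and output $Z'=\xi_ju+\sum_{i>j}E_ix_i$. Set $\Delta=\xi_{j-1}-\xi_j$. By (24), there is $\kappa>0$ with $D_1(g_j,g_{j-1})=\pi_j\kappa$ and $D_2(g_j,g_{j-1})=\kappa/\pi_j$. For $i>j$, since $\pi_i\ne\pi_j$, we can solve

$$
\pi_jn_i+\pi_im_i=E_i^\top J_1\Delta,\qquad \pi_j^{-1}n_i+\pi_i^{-1}m_i=E_i^\top J_2\Delta
$$

for $n_i,m_i$. For a parameter $\lambda>0$, define $\mathcal S_{j-1}$ by

$$
\varrho=u+\frac1\kappa\Big(\sum_{i>j}n_ix_i-\lambda x_j\Big),\qquad
\dot x_j=\lambda\varrho,\qquad\dot x_i=\Phi_i+m_i\varrho,\qquad Z=Z'+\Delta\varrho .
$$

Its feedthrough is $\xi_{j-1}$, and the first entry of $Z$ is $u$. Using $\xi_j^\top J_1\Delta=\pi_j\kappa$ and $\Delta^\top J_1\Delta=-2\pi_j\kappa$, we find

$$
\begin{aligned}
Z^\top J_1Z-Z'^\top J_1Z'&=2\varrho\Big(\pi_j\kappa(u-\varrho)+\sum_{i>j}(\pi_jn_i+\pi_im_i)x_i\Big)\\
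&=2\pi_jx_j\lambda\varrho+2\sum_{i>j}\pi_ix_im_i\varrho .
\end{aligned}
$$

The same computation applies to $J_2$ with all $\pi_i$ inverted. This proves (a).

At an equilibrium, $\varrho=0$. The old states are then at the unique equilibrium of $\mathcal S_j$, the state $x_j$ is uniquely determined, and $Z=Z'$. This proves (b).

For (c), put $\tilde x=\lambda x_j$. The Laplace-transformed state equations are $\lambda^{-2}s\tilde x=\varrho$ and $sx_i=\Phi_i+m_i\varrho$. At $\lambda^{-2}=0$, they reduce to $\varrho=0$ and the equations of $\mathcal S_j$. Their determinant is then $\kappa^{-1}$ times the characteristic polynomial of $\mathcal S_j$.

Take small disjoint discs centered at the $k-j$ simple poles of $\mathcal S_j$. By Rouché's theorem, for large $\lambda$ each disc contains exactly one eigenvalue of $\mathcal S_{j-1}$. This eigenvalue is real by conjugate symmetry and tends to the center. The transfer functions converge uniformly on the boundary circles, so the corresponding residues converge to the old positive ones.

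The remaining eigenvalue is real and lies outside the discs. It is nonzero by (b), and nonpositive by the second identity of (a) with $u=0$. By (b), the static gain of its partial fraction tends to

$$
(g_k-g_{j-1})-(g_k-g_j)=g_j-g_{j-1}>0 .
$$

Thus (c) holds for large $\lambda$, which completes the induction.

*Step 4: Conclusion.* Since $\xi_0=(1,0,1,1)$, the system $\mathcal S_0$ has the form

$$
\dot x=F_0x+bu,\qquad Z=(u,\ h^\top x,\ u+c_1^\top x,\ u+c_2^\top x).
$$

The terms linear in $u$ in (a) give $c_1=\Lambda b$ and $c_2=-\Lambda^{-1}b$. The terms quadratic in $x$ then give (11) and (12) for $F_0$, with $\varepsilon_0=0$.

Hence $F=F_0-\frac{\varepsilon_0}2I$ satisfies (10)–(12) for every $\varepsilon_0>0$. As $\varepsilon_0\to0$, we have $H(0)\to g_k$. By (25), the bound on $N$ holds for small $\varepsilon_0$. ∎

### D. Proof of Theorem III.1

Use the data of Lemma III.4 in (9), with either nonlinearity of Lemma III.3. Both are analytic, with $\varphi(0)=0$ and $|\varphi'|\le1$. Let $P=Q=\operatorname{diag}\{\Lambda,\Lambda\}$ and $\varepsilon=\eta\varepsilon_0$.

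By (11) and (12), the quadratic form of the left side of (2) at $(\xi_1,\xi_2)\in\mathbb R^k\times\mathbb R^k$ is at most

$$
-\alpha_1^2+2\varphi'\alpha_1\alpha_2-\alpha_2^2\le0,\qquad
\alpha_1=h^\top\xi_1,\quad\alpha_2=\sqrt\eta\,L^{-1}h^\top\Lambda\xi_2 .
$$

The same bound holds for (3), with $\alpha_1=L^{-1}h^\top\Lambda\xi_1$ and $\alpha_2=\sqrt\eta\,h^\top\xi_2$. Thus (2) and (3) hold for every $\eta\in(0,1]$.

We have $N>\frac{3\sqrt3}8\sinh\Theta$ and $\frac{3\sqrt3}{8\cdot51}>\frac1{81}$. Both lower bounds therefore follow from Lemma III.3 for small $\eta$. For $\varphi=\sin$, the drift is odd. ∎

## Appendix C: Proofs for the Balancing Methods

### A. Proof of Corollary IV.1

Choose $k$ distinct values in $[\beta\bar\pi/2,\beta\bar\pi]$. For large $k$, the odd system $(f,B,C)$ of Theorem III.1 has $\gamma^*>1+\bar\gamma/\beta$. The system $(f,B,C/\beta)$ satisfies item 1) with $P_\infty=P/\beta^2$ and $Q_\infty=Q$.

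Suppose that a controller $\tilde K$ for $(f,B,C/\beta)$ ensures the bound in item 2). Apply $K(y)=\tilde K(y/\beta)$ to $(f,B,C)$. Each resulting trajectory is a trajectory of the scaled loop with disturbance $(w_u,w_y/\beta)$. Since $\beta<1$,

$$
\|z\|_T\le\|w\|_T+\|(u,Cx/\beta)\|_T\le(1+\bar\gamma/\beta)\|w\|_T ,
$$

which is a contradiction. ∎

### B. Proof of Theorem IV.2

*Proof of item 1).* Along a closed-loop trajectory, put $v=u_p+B^\top\Pi x$. Then

$$
\dot x=f(x)-BB^\top\Pi x+Bv,\qquad z=(v-B^\top\Pi x,\ Cx). \tag{26}
$$

This is the GD right coprime representation of [1]. Let $x_r$ and $z_r=(u_r,y_r)$ be the state and output of its truncation, driven by the same $v$ from $x_r(0)=0$.

By [1, Theorem III.3], (26) has GD controllability and observability Gramians $(\Pi+\Pi^{-1})^{-1}$ and $\Pi$. Its singular values are thus $\pi_i/\sqrt{1+\pi_i^2}$, and it is balanced up to a diagonal scaling. By [1, Theorem II.13], for an odd drift and zero initial states, the $L_2$ error of GD balanced truncation is at most twice the sum of the discarded singular values times the input norm. With causality, this gives

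$$
\|z-z_r\|_T\le\rho_\ell\|v\|_T . \tag{27}
$$

The pair $(x_r,x_c)$ is a trajectory of the truncated system in feedback with $K_\ell$, under the disturbance

$$
w_r=(w_u+u_r-u_p,\ w_y+y_p-y_r).
$$

Moreover, $u_r+B_1^\top\Pi_1x_r=v$. Theorem II.3 therefore gives

$$
\|v\|_T\le\cosh\Theta_\ell\,\|w_r\|_T\le\cosh\Theta_\ell\,\big(\|w\|_T+\|z-z_r\|_T\big). \tag{28}
$$

Combine (27), (28) and $\|z\|_T\le\|v\|_T$, which follows from (20). ∎

*Proof of item 2).* Let $w=0$, and let $\chi=(x,x_c)$ have an arbitrary initial value. Keep $x_r(0)=0$. Below, $c$ denotes constants independent of $\chi(0)$ and $T$.

The computation (20), applied to the difference of two solutions of (26) with the same $v$, gives $\frac d{dt}|x-x'|_\Pi^2\le-|z-z'|^2$. Hence (27) holds with $c|\chi(0)|$ added on the right.

The error $e=x_r-x_c$ obeys the linear system (8) for the truncated data, whose zero-input response decays exponentially by (16). By superposition, (28) also holds with $c|\chi(0)|$ added. Condition III) now gives $\|v\|_T+\|w_r\|_T\le c|\chi(0)|$.

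Apply (20) to $x$ and $x_r$, and (16) to $e$. Since $\varepsilon>0$, the solution is global and

$$
\sup_{t\ge0}|\chi(t)|+\|\chi\|\le c|\chi(0)| .
$$

By time invariance, $|\chi(t)|\le c|\chi(s)|$ for $s\le t$. Thus $t|\chi(t)|^2\le c^2\|\chi\|^2\le c^4|\chi(0)|^2$. The norm of the state therefore halves within a fixed time, which together with the uniform bound proves GES. ∎
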